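\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Polynomial Bounds for Learning Strongly Nonlinear Optical Physical Unclonable Functions from Dim Light}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
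Generic optical physical unclonable functions (PUFs) made of nonlinear scatterers in an unknown linear host are shown to be learnable in polynomial time, far outside the perturbative regime.
The scatterers may be Kerr, polynomial or saturable, and the multiple scattering among them is arbitrary.
The adversary sees only noisy camera images for random gray-scale masks of random overall brightness.
The dimmest images suffice to reconstruct the entire token, and the reconstruction predicts every reproducible response at full power, even for multistable devices.
With $N$ mask pixels and $M\geq2$ camera pixels, the number of scatterers may be as large as a constant times $N\min\{M,N\}$.
For these tokens, this settles the strongly nonlinear case left open by Albright, Gelfand and Dixon (2023).
It also shows that two remedies they proposed, quantum dot doping and higher laser power, do not by themselves prevent polynomial-time modeling.
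\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) replaces a stored key by the microscopic disorder of an object.
A verifier applies a challenge and compares the response with one recorded earlier.
The scheme fails if an adversary who has seen some challenge-response pairs (CRPs) can predict the others.

In an optical PUF the object is a scattering token and the response is a speckle pattern \cite{Pappu}.
Integrated designs place a liquid-crystal mask in front of the token, which gives exponentially many challenges.
R\"uhrmair et al.\ \cite{Ruhrmair} showed that such a PUF can be modeled when the token is linear, and nonlinear media have since been the leading countermeasure.
Pulsed nonlinear silicon cavities, for example, have withstood neural network attacks, with a resistance that grows with the strength of the nonlinearity \cite{Bosworth,Kilic}.

Albright, Gelfand and Dixon \cite{AGD} proved that linear and weakly nonlinear tokens are learnable from noisy CRPs.
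Their proof treats the response as a polynomial of bounded degree in the mask, which it ceases to be once light can interact nonlinearly many times.
They left strongly nonlinear masked PUFs open, with or without noise, and suggested reaching that regime by doping the token with quantum dots or by raising the laser power.

In this paper, we show that strong nonlinearity does not protect a generic doped token.
The reason is that a mask can attenuate.
Under dim illumination the token is weakly nonlinear, and the first few Taylor coefficients of its response can be measured.
These coefficients are useless for direct extrapolation, since the Taylor series need not converge at the operating power.
We prove that they nevertheless determine every parameter of the token, stably and in polynomial time.
For a Kerr token, the terms of degree two give the linear transmission, those of degree four separate the individual scatterers, and those of degree six give the Green's function between every pair of them.
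The adversary then simulates the device at full power.
Table~\ref{tab} compares the result with earlier ones.

Expansion in the amplitude of the input is a standard route to uniqueness in nonlinear inverse problems \cite{KLU,LLLS}, and inverse Born series reconstruct Kerr media under smallness conditions \cite{DMS}.
In optics, scattering tensors of nonlinear disordered media have been measured \cite{Moon}, and a nonlinear target has been detected in a complex medium by varying the power \cite{Target}.
Closest in aim, Cheng et al.\ \cite{Cheng} give a differential chosen-plaintext attack on nonlinear double random phase encryption.
They prove uniqueness, and report that numerical recovery becomes harder as the nonlinearity grows.
We know of no earlier polynomial-time guarantee for an unknown, strongly nonlinear, multiply scattering token.

Our separation of the scatterers adapts the FOOBI tensor algorithm \cite{FOOBI} and the vector space decomposition method \cite{GKS,Chandra}.
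The leave-out argument in our smoothed analysis follows \cite{MSS,BCPV}.
These tools do not apply as they stand, because the camera discards the phase of the field and a real mask makes each scatterer contribute a block that is not of rank one.
They also say nothing about the interactions between scatterers.

Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:learning} states and proves the main result, Theorem~\ref{thm:main}.
Its limits are discussed in Section~\ref{sec:future}.

\begin{table}[t]
\centering
\caption{Polynomial-time learning of masked optical PUFs.}
\label{tab}
\begin{tabular}{|l|l||c|c|}
\hline
Regime & Tokens & Noiseless & Noisy\\ \hline\hline
Linear & All & \cite{Ruhrmair} & \cite{AGD}\\ \hline
Weakly nonlinear & Perturbative & \cite{AGD} & \cite{AGD}\\ \hline
Strongly nonlinear & Generic, dimmable & Thm.~\ref{thm:main} & Thm.~\ref{thm:main}\\ \hline
\end{tabular}
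\end{table}

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $\mbf{x}\cdot\mbf{y}=\sum x_iy_i$, without conjugation.
Vectors and tensors carry the Euclidean norm and matrices the operator norm, and $\smin(\mbf{A})=\min_{\norm{\mbf{x}}=1}\norm{\mbf{Ax}}$.
Homogeneous polynomials are identified with symmetric tensors.
For a power series $F$ in real variables, $F^{(i)}$ is the homogeneous part of degree $i$, $\bar F$ has the conjugate coefficients, and $\partial_{\mbf{w}}F$ is a directional derivative.
For a real subspace $Y$, the projection of a complex vector $\mbf{u}$ onto the complexification $Y_\C$ is $\mbf{u}^Y$.
Running times count arithmetic operations.

\subsection{Stability and Anti-Concentration}
We use two known stability results and one elementary probability bound.

\begin{lem}[Weyl, Wedin; see \cite{SS}]
\label{lem:svd}
Let every nonzero singular value of $\mbf{A}$ lie in $[1/R,R]$, and let $\|\hat{\mbf{A}}-\mbf{A}\|\leq\eta\leq1/(4R)$.
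Discarding the singular values of $\hat{\mbf{A}}$ below $1/(2R)$ gives a matrix of the same rank as $\mbf{A}$.
Its pseudoinverse and its projectors onto range and kernel are within $O(R^2\eta)$ of those of $\mbf{A}$.
\end{lem}

\begin{lem}[H\"ormander \cite{Hormander}]
\label{lem:loj}
For a real polynomial $Q$ with nonempty real zero set $\mathcal{Z}$, there are $c,\mu,\nu>0$ such that $|Q(\mbf{x})|\geq c(1+\norm{\mbf{x}})^{-\mu}\dist(\mbf{x},\mathcal{Z})^{\nu}$ for all real $\mbf{x}$.
\end{lem}

\begin{lem}
\label{lem:anti}
Let $\mbf{A}(\mbf{x})$ have $r$ columns whose entries are homogeneous polynomials of degree $D$ in a real vector $\mbf{x}$.
Suppose that $\smin(\mbf{A}(\mbf{x}_*))\geq1/2$ for some $\norm{\mbf{x}_*}\leq2$.
If $\mbf{x}$ is Gaussian with any mean and covariance $\sigma^2\mbf{I}$, then with probability at least $1-\delta$,
\[
\det(\mbf{A}(\mbf{x})^*\mbf{A}(\mbf{x}))\geq4^{-r}\left(\frac{\sigma\delta}{2q}\right)^{q},\qquad q=2rD.
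\]
\end{lem}
\begin{proof}
Condition on the component of $\mbf{x}$ orthogonal to $\mbf{x}_*$.
The determinant is a polynomial of degree $q$ in the remaining coordinate, with leading coefficient at least $4^{-r}2^{-q}$.
That coordinate falls within $\sigma\delta/q$ of any given complex root with probability at most $\delta/q$.
\end{proof}

\subsection{Physics of the PUF}
\label{sec:physics}
The token is a linear scattering host containing $K$ small nonlinear inclusions, which we call \emph{sites}.
A challenge is a vector $\mbf{b}\in[0,1]^N$ of amplitude transmissions of the mask.
Let $z_j$ be the field at site $j$ and $p_j$ its nonlinear polarization.
Writing the scalar wave equation in integral form, with the Green's function of the host, gives the nonlinear point-scatterer model (cf.\ \cite{WG})
\begin{equation}
\label{eq:model}
\begin{aligned}
\mbf{z}&=\mbf{Ub}+\mbf{Gp}, & p_j&=\chi_j(|z_j|^2)z_j,\\
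\mbf{E}&=\mbf{Tb}+\mbf{Vp}, & f_k&=|E_k|^2 .
\end{aligned}
\end{equation}
Here $f_k$ is the intensity at camera pixel $k\leq M$.
The complex matrices $\mbf{T}$, $\mbf{U}$ and $\mbf{V}$ carry light from mask to camera, from mask to sites, and from sites to camera.
We denote the rows of $\mbf{T}$ and $\mbf{U}$ by $\mbf{t}_k$ and $\mbf{u}_j$.
The matrix $\mbf{G}$ carries light between sites, and its diagonal describes light that returns to the site it left.
All linear scattering is included in these four matrices.

The material laws are either all polynomial, of a fixed degree $d$, or all saturable:
\begin{equation}
\label{eq:laws}
\chi_j(s)=\sum_{i=1}^d a_{ji}s^i
\qquad\text{or}\qquad
\chi_j(s)=\frac{a_{j1}s}{1+a_{j2}s}.
\end{equation}
The coefficients are complex, except that $a_{j2}\geq0$ in the saturable law.
The first family is that of \cite{AGD}, and $d=1$ is the Kerr effect.
The second describes a two-level emitter, such as an idealized quantum dot.
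The adversary knows the family but none of the parameters.

A token is \emph{$B$-bounded} if $N$, $M$, $K$, the $1/|a_{j1}|$, and the moduli of all entries and coefficients are at most $B\geq2$.
No smallness is assumed, so at full power the nonlinear terms may exceed the linear ones by any polynomial factor.

Dim challenges are always well behaved.
Replace $\bar{\mbf{z}}$ by an independent variable $\mbf{z}'$, and adjoin to the first line of Eq.~\ref{eq:model} the equation with conjugate coefficients.
The nonlinear terms vanish to third order.
So for complex $\mbf{b}$ with $\norm{\mbf{b}}\leq r_0=B^{-C}$, where $C$ is a large constant, the right side is a contraction of a ball of radius $B^{-O(1)}$.
Its fixed point is holomorphic in $\mbf{b}$ and has $\mbf{z}'=\bar{\mbf{z}}$ when $\mbf{b}$ is real.
This small solution is the steady response to a dim challenge.
Each $f_k$ therefore extends holomorphically to $\norm{\mbf{b}}\leq r_0$, with $|f_k|\leq1$ there.

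Some changes of parameters are invisible.
We may relabel the sites, conjugate all parameters at once, or multiply row $k$ of $(\mbf{T},\mbf{V})$ by a phase.
We may also rescale $z_j\to\lambda_jz_j$ and $p_j\to\mu_jp_j$, which replaces $\chi_j(s)$ by $(\mu_j/\lambda_j)\chi_j(s/|\lambda_j|^2)$ and rescales rows and columns of $\mbf{U},\mbf{V},\mbf{G}$.
Tokens related by these operations are \emph{equivalent}.

\subsection{PAC-Learning}
\label{sec:pac}
As in \cite{AGD}, the adversary is a passive probably approximately correct (PAC) learner.
It receives independent CRPs $(\mbf{b},\mbf{f}(\mbf{b})+\mbf{e})$, where
\begin{equation}
\label{eq:dist}
\mbf{b}=\rho\mbf{x},\qquad \rho\sim\mathrm{Unif}[0,1],\quad\mbf{x}\sim\mathrm{Unif}[0,1]^N.
\end{equation}
Thus a random mask is shown at a random brightness.
An adversary who can choose masks can of course produce such data.
Given $\mbf{b}$, each $e_k$ has mean zero and variance at most $\tau^2$, which covers subgaussian noise and shot noise.
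Responses to bright challenges will be discarded, so nothing is assumed about them during training.

At full power Eq.~\ref{eq:model} may have many solutions, and the speckle pattern may be unstable \cite{SM}.
We must therefore say which response is to be predicted.
We treat two ways of operating the device.

\emph{Slow turn-on.}
Let $\Psi(\mbf{z})=\mbf{z}-\mbf{Gp}(\mbf{z})$, regarded as a real map.
A challenge $\mbf{b}$ is \emph{$\Lambda$-regular} if there is a continuous branch of solutions of $\Psi(\mbf{z}(\rho))=\rho\mbf{Ub}$, $0\leq\rho\leq1$, with $\mbf{z}(0)=0$, along which $\norm{\mbf{z}}$ and $\norm{(D\Psi)^{-1}}$ are at most $\Lambda$.
The response is the value of $\mbf{f}$ at $\mbf{z}(1)$.

\emph{Relaxation.}
To allow switching between branches, let the induced susceptibilities $\nu_j$ respond with a common relaxation time, taken as the unit of time:
\begin{equation}
\label{eq:dyn}
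\dot\nu_j=-\nu_j+\chi_j(|z_j|^2)+\xi_j(t),\qquad p_j=\nu_jz_j.
\end{equation}
Here $\boldsymbol\nu(0)=0$, $\mbf{z}=\mbf{Ub}+\mbf{Gp}$, and $\boldsymbol\xi$ is an environmental disturbance.
The response is the value of $\mbf{f}$ at a given time $t_*\leq\Lambda$ when $\boldsymbol\xi=0$.
We call $\mbf{b}$ \emph{$(\Lambda,\ve)$-reproducible} if the following holds for every measurable complex $\boldsymbol\xi$ with $\sup_t\norm{\boldsymbol\xi(t)}\leq1/\Lambda$.
The solution exists up to time $t_*$, it keeps $\norm{\boldsymbol\nu}$ and $\norm{(\mbf{I}-\mbf{G}\diag\boldsymbol\nu)^{-1}}$ at most $\Lambda$, and it ends with $\mbf{f}$ within $\ve$ of the response.
In words, the fields stay polynomially bounded and the reading survives an inverse polynomial disturbance, as a verifier would require.

These conditions do not force the nonlinearity to be weak.
For example, two-photon absorbers in a passive host have $\chi_j(s)=a_js$ with $a_j>0$, and $\re(\bar{\mbf{p}}\cdot\mbf{Gp})\leq0$ for all $\mbf{p}$.
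Pairing Eq.~\ref{eq:model} with $\bar{\mbf{p}}$ and using H\"older's inequality gives $\sum a_j|z_j|^4\leq\sum a_j|\mbf{u}_j\cdot\mbf{b}|^4$.
The real Jacobian $\mbf{H}$ of $\mbf{p}(\mbf{z})$ is positive semidefinite, and
\[
(\mbf{I}-\mbf{GH})^{-1}=\mbf{I}+\mbf{GH}^{\frac12}(\mbf{I}-\mbf{H}^{\frac12}\mbf{GH}^{\frac12})^{-1}\mbf{H}^{\frac12},
\]
where the inner inverse has norm at most one.
Hence every challenge is $B^{O(1)}$-regular.
The same conclusion holds for any feedforward token with a bounded number of layers, since $\mbf{GH}$ is then nilpotent of bounded index.

\section{Learning Strongly Nonlinear PUF Behavior}
\label{sec:learning}
We express genericity by a small random perturbation of an arbitrary design, as in smoothed analysis.
The usual model of speckle, with independent Gaussian transmission coefficients, is a special case.

\begin{thm}
\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for each fixed $d$.
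Let $M\geq2$ and
\begin{equation}
\label{eq:K}
1\leq K\leq cN\min\{M,N\}.
\end{equation}
Take any $B$-bounded token, and add independent $\mathcal{N}(0,\sigma^2)$ variables, $0<\sigma\leq1$, to the real and imaginary parts of the entries of $\mbf{T}$, $\mbf{U}$ and $\mbf{V}$.
The matrix $\mbf{G}$ and the laws may then be changed arbitrarily within the same bounds.

There is an algorithm whose number of CRPs and running time are polynomial in $B$, $\Lambda$, $\tau$, $1/\sigma$, $1/\ve$ and $1/\delta$, and which outputs a model of the token.
With probability at least $1-\delta$ over the perturbation, the CRPs and the algorithm, the model predicts in polynomial time
\begin{enumerate}
\item the response to every $\Lambda$-regular challenge to within $\ve$, and
\item the response to every $(\Lambda,\ve)$-reproducible challenge to within $2\ve$.
\end{enumerate}
\end{thm}

Since $\mbf{G}$ may depend on the perturbation, it is free to obey constraints such as reciprocity or passivity.
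Eq.~\ref{eq:K} is generous for a bulk token.
A cube $L$ wavelengths across has on the order of $L^3$ resolvable sites and $L^2$ modes per face.
If the mask and camera resolve those modes, then $K=O(N^{3/2})$.

The perturbation is used only to bound a condition number $\Gamma$, defined in Section~\ref{sec:generic}.
The core of the proof is the following statement about a fixed token.

\begin{thm}
\label{thm:recon}
Suppose a token is $B$-bounded and $\Gamma$-nondegenerate.
With time and CRPs polynomial in $B$, $\Gamma$, $\tau$, $1/\eta$ and $1/\delta$, one can find, with probability at least $1-\delta$, the number $K$ and all parameters of an equivalent token to within $\eta$.
The factors $|\lambda_j|^{\pm1}$ and $|\mu_j|^{\pm1}$ of the equivalence are at most $(B\Gamma)^{O(1)}$.
\end{thm}

Below, $R$ is an upper bound on $B,\Gamma,\tau,1/\sigma,1/\delta$, and $\poly$ denotes a bound $R^{O(1)}$.
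Implied constants may depend on $d$.

\subsection{Generic Tokens Are Nondegenerate}
\label{sec:generic}
Put $m=\min\{M,\lfloor N/4\rfloor\}$, and assume $m\geq2$.
Define the real subspaces
\[
Z_k=\{\mbf{b}\in\R^N:\mbf{t}_k\cdot\mbf{b}=0\},\qquad Z=Z_1\cap\dots\cap Z_m.
\]
On $Z_k$, pixel $k$ is dark to first order.
These vectors need not be physical masks, since we only use them as arguments of polynomials whose coefficients we have estimated.
Let $\mbf{v}_j=(V_{kj})_{k\leq m}$.

Let $Y$ be one of the spaces $Z\cap Z_k$, which include $Z$ itself.
Let $P_l^Y$ be the complex span of $\mbf{u}_l^Y$ and $\bar{\mbf{u}}_l^Y$.
For a set $J$ of sites, let $\mbf{A}_J$ be the matrix with columns $\mbf{u}_j^Y,\bar{\mbf{u}}_j^Y$ for $j\in J$.
Let $W_{J,D}$ be the sum of the spaces $P_l^Y\otimes P_l^Y\otimes Y_\C^{\otimes(D-2)}$ over $l\notin J$, together with their images under all permutations of the $D$ factors.
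The token is \emph{$\Gamma$-nondegenerate} if:
\begin{itemize}
\item[(a)] All $|V_{kj}|\geq1/\Gamma$. For each $k$, the vectors $\re\mbf{t}_i,\im\mbf{t}_i$ with $i\in\{1,\dots,m\}\cup\{k\}$ form a matrix with $\smin\geq1/\Gamma$.
\item[(b)] The $2K$ vectors $\mbf{v}_j\otimes\mbf{u}_j^Z$ and $\mbf{v}_j\otimes\bar{\mbf{u}}_j^Z$ form a matrix with $\smin\geq1/\Gamma$.
\item[(c)] For each $Y$, each $|J|\in\{1,2\}$, each $2\leq D\leq5$ and all $\mbf{x}$,
\[
\dist(\mbf{A}_J^{\otimes D}\mbf{x},W_{J,D})\geq\norm{\mbf{x}}/\Gamma.
\]
\end{itemize}
These conditions do not involve $\mbf{G}$ or the laws.
Taking $D=2$ in (c) gives $\smin(\mbf{A}_J)^2\geq1/\Gamma$.

\begin{prop}
\label{prop:generic}
With probability at least $1-\delta$, the perturbed token of Theorem~\ref{thm:main} is $B'$-bounded and $\Gamma$-nondegenerate with $B',\Gamma\leq(B/\sigma\delta)^{O(1)}$.
\end{prop}
\begin{proof}
Eq.~\ref{eq:K} forces $N\geq c^{-1/2}$, so we may assume $N$ is large.
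Boundedness follows from Gaussian tails.
The remaining conditions are polynomially many, so it suffices to treat each with an inverse polynomial failure probability and take a union bound.

We use the following fact.
If each of $K$ blocks of columns has $\smin\geq\gamma$ after projecting out all other blocks, then the whole matrix has $\smin\geq\gamma/\sqrt K$.
For (a), there are at most $2m+2\leq N$ vectors.
Each has a Gaussian component of variance $\sigma^2$ in a direction orthogonal to the others, so (a) follows, the bound on $V_{kj}$ being immediate.
Now condition on $\mbf{T}$.
Each $Y$ is then fixed, with dimension $n\geq N/2-2$.

For (c), condition also on the sites outside $J$.
This fixes $W=W_{J,D}$, and $\dim W\leq40Kn^{D-2}$.
Let $\Pi_W$ be the orthogonal projector onto $W$.
We will apply Lemma~\ref{lem:anti} to $(\mbf{I}-\Pi_W)\mbf{A}_J^{\otimes D}$ as a function of the real coordinates of $(\mbf{u}_j^Y)_{j\in J}$.
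This matrix has at most $4^5$ columns and polynomially bounded norm, so the determinant bound gives the required bound on $\smin$.
It remains to find a point $\mbf{x}_*$.

Choose the coordinates of the $\mbf{u}_j^Y$, in a real orthonormal basis of $Y$, independently and uniformly on the circle of radius $n^{-1/2}$.
Then $\mbf{A}_J^*\mbf{A}_J\to\mbf{I}$ in probability as $n\to\infty$.
Split a column $\mbf{y}$ of $\mbf{A}_J^{\otimes D}$ as $\mbf{y}'+\mbf{y}''$, where $\mbf{y}'$ keeps the entries with $D$ distinct indices.
We have $\norm{\mbf{y}''}^2\leq10/n$.
Entries of $\mbf{y}'$ with different index sets are uncorrelated, so $\norm{\E[\mbf{y}'\mbf{y}'^*]}\leq D!\,n^{-D}$.
Therefore
\[
\E\norm{\Pi_W\mbf{y}}^2\leq2\left(\frac{D!\dim W}{n^D}+\frac{10}{n}\right)=O\!\left(\frac K{n^2}+\frac1n\right).
\]
If $c$ is small, some outcome has $\smin(\mbf{A}_J^{\otimes D})\geq3/4$ and $\|\Pi_W\mbf{A}_J^{\otimes D}\|\leq1/4$.
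This outcome is $\mbf{x}_*$.

For (b), condition on all sites but $j$, and let $W$ be the span of their vectors, so that $\dim W\leq2K$.
Choose $\mbf{v}_j$ and $\mbf{u}_j^Z$ as unit vectors with independent random phases, as above.
Each of the two columns has covariance $\mbf{I}/(mn)$, so its projection onto $W$ has mean square at most $2K/(mn)=O(c)$.
The two columns are also asymptotically orthogonal.
This supplies $\mbf{x}_*$, and Lemma~\ref{lem:anti} with the fact above gives (b).
\end{proof}

From here on the token is fixed and nondegenerate.
Let $\ell_j(\mbf{b})=\mbf{u}_j\cdot\mbf{b}$.
A monomial in the $\ell_j$ and $\bar\ell_j$ is \emph{admissible} if it involves only one site, or if it has total degree at most five and involves two sites, each to degree at least two.

\begin{lem}
\label{lem:indep}
Fix $D\geq2$.
If $F$ is a linear combination of admissible monomials of degree $D$, then its coefficients are at most $\poly\cdot\norm{F|_Y}$ for each $Y=Z\cap Z_k$.
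\end{lem}
\begin{proof}
Let $D\leq5$, and let $J$ be the set of sites of a given monomial.
An admissible monomial that uses a site outside $J$ uses it at least twice, so it lies in $W_{J,D}$.
The other monomials are the images under $\mbf{A}_J^{\otimes D}$ of orthogonal tensors of norm at least $1/\sqrt{D!}$.
The claim follows from (c).

For $D>5$, write $F=\sum F_j$, where $F_j$ involves only site $j$.
Apply the case $D=2$ to all coordinate derivatives of $F|_Y$ of order $D-2$.
This gives $\norm{F_j|_Y}\leq\poly\cdot\norm{F|_Y}$, and $\smin(\mbf{A}_{\{j\}})^2\geq1/\Gamma$ then bounds the coefficients.
\end{proof}

\subsection{Information in Dim Challenges}
\label{sec:dim}
The only statistical step is a polynomial regression on the dimmest samples.

\begin{lem}
\label{lem:taylor}
Fix $D$.
With $(R/\eta)^{O(1)}$ time and CRPs, all Taylor coefficients of all $f_k$ at $0$ of degree at most $D$ can be estimated to within $\eta$, with probability at least $1-\delta$.
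\end{lem}
\begin{proof}
Let $h\leq r_0/(2\sqrt N)$, and keep the CRPs with $\norm{\mbf{b}}_\infty\leq h$.
The probability of keeping one lies between $h$ and $h\,\E\norm{\mbf{x}}_\infty^{-1}\leq2h$.
Considering the event $\rho\leq h$ shows that the conditional law of $\mbf{y}=\mbf{b}/h$ is at least half the law in Eq.~\ref{eq:dist}.

For a real polynomial $F$ of degree at most $D$, the functions $1,\rho,\dots,\rho^D$ are linearly independent, so
\[
\E\,F(\rho\mbf{x})^2\geq\Omega(1)\sum_i\E\,F^{(i)}(\mbf{x})^2.
\]
Expanding in products of Legendre polynomials shows that the right side is at least $1/\poly$ times the squared norm of the coefficients.
Thus the Gram matrix of the monomials in $\mbf{y}$ has least eigenvalue at least $1/\poly$.
By Chebyshev's inequality, so does its empirical version on $n'\geq\poly$ retained samples, except with probability $\delta/3$.

Cauchy's estimate shows that $f_k(h\mbf{y})$ is within $2(\sqrt Nh/r_0)^{D+1}$ of its Taylor polynomial.
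By Chebyshev's inequality again, least squares finds the coefficients in $\mbf{y}$ to within $\poly\cdot(h^{D+1}+n'^{-1/2})$, except with probability $\delta/3$.
Returning to $\mbf{b}$ multiplies this error by at most $h^{-D}$.
Take $h=\eta/\poly$ and $n'=\poly\cdot h^{-2D-2}$.
A total of $O(n'/(h\delta))$ CRPs yields $n'$ retained ones, except with probability $\delta/3$.
\end{proof}

We call a quantity \emph{recoverable} if, for every small $\eta$, it can be computed to within $\eta$ in time $(R/\eta)^{O(1)}$ from the Taylor coefficients of a fixed degree known to within $(\eta/R)^{O(1)}$.
A subspace is recoverable if its orthogonal projector is.
Sums, products and division by numbers of modulus at least $1/\poly$ preserve recoverability.
By Lemma~\ref{lem:svd}, so does solving a linear system, or taking a range or kernel, when the nonzero singular values lie between $1/\poly$ and $\poly$.
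The algorithm has a bounded number of stages, so these losses compound only polynomially.
Whenever the exact object involves a free choice, such as an orthonormal basis or a phase, we compare with the choice nearest to the computed one.

\emph{Expansion of the field.}
Rescale each site so that $\|\mbf{u}_j^Z\|=1$ and $a_{j1}=1$.
This changes $B$ and $\Gamma$ polynomially and leaves one phase per site free.
Let $w_j=z_j-G_{jj}p_j$ be the field at site $j$ without its own contribution.
Near zero this relation can be inverted, and phase symmetry gives
\begin{equation}
\label{eq:dressed}
p_j=\sum_{i\geq1}\phi_{ji}|w_j|^{2i}w_j,\qquad w_j=\ell_j+\sum_{l\neq j}G_{jl}p_l,
\end{equation}
with $\phi_{j1}=1$.
By formal inversion, each $\phi_{ji}$ is a fixed polynomial in the real and imaginary parts of $G_{jj}$ and of the coefficients of $\chi_j$.
The field at the camera is odd in $\mbf{b}$, with $E_k^{(1)}=\mbf{t}_k\cdot\mbf{b}$ and
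\begin{align}
E_k^{(3)}&=\sum_jV_{kj}\,\ell_j^2\bar\ell_j,\label{eq:E3}\\
E_k^{(5)}&=\sum_jV_{kj}\,\phi_{j2}\,\ell_j^3\bar\ell_j^2\nonumber\\
&\quad+\sum_{j\neq l}V_{kj}\left(2G_{jl}\,\ell_j\bar\ell_j\ell_l^2\bar\ell_l+\bar G_{jl}\,\ell_j^2\ell_l\bar\ell_l^2\right).\label{eq:E5}
\end{align}
For $i\geq3$,
\begin{equation}
\label{eq:Ehigh}
E_k^{(2i+1)}=\sum_jV_{kj}\,\phi_{ji}\,\ell_j^{i+1}\bar\ell_j^i+\cdots,
\end{equation}
where the omitted terms are explicit polynomials in $\mbf{U}$, $\mbf{V}$, the off-diagonal part of $\mbf{G}$, the $\phi_{li'}$ with $i'<i$, and their conjugates.

\emph{Fields from intensities.}
The form $f_k^{(2)}=(\re\mbf{t}_k\cdot\mbf{b})^2+(\im\mbf{t}_k\cdot\mbf{b})^2$ has rank two, with nonzero eigenvalues at least $\Gamma^{-2}$.
Its factorizations as a sum of two squares differ by an orthogonal $2\times2$ matrix.
After fixing the phase of each pixel, we therefore recover a vector $\tilde{\mbf{t}}_k\in\{\mbf{t}_k,\bar{\mbf{t}}_k\}$.
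Conjugating the whole token if necessary, we may assume $\tilde{\mbf{t}}_1=\mbf{t}_1$.
By (a), the spaces $Z_k$, $Z$ and $Z\cap Z_k$ are recoverable.

For $i\geq1$, put
\begin{align*}
H&=f_k^{(2i+2)}-\sum_{a=1}^{i-1}E_k^{(2a+1)}\bar E_k^{(2i-2a+1)}\\
&=2\re\left((\bar{\mbf{t}}_k\cdot\mbf{b})\,E_k^{(2i+1)}\right).
\end{align*}
By (a), there are real $\mbf{w},\mbf{w}'$ of polynomially bounded norm with $\mbf{t}_k\cdot\mbf{w}=1$ and $\mbf{t}_k\cdot\mbf{w}'=\iu$.
The product rule gives
\begin{equation}
\label{eq:dark}
E_k^{(2i+1)}=\tfrac12\left(\partial_{\mbf{w}}H+\iu\,\partial_{\mbf{w}'}H\right)\quad\text{on }Z_k.
\end{equation}
Using $\bar{\mbf{t}}_k$ in place of $\mbf{t}_k$ produces the conjugate.
For $i=1$ we have $H=f_k^{(4)}$.
So for each pixel we recover a cubic $c_k$ on $Z_k$ that equals $E_k^{(3)}$ or $\bar E_k^{(3)}$, according as $\tilde{\mbf{t}}_k$ is $\mbf{t}_k$ or $\bar{\mbf{t}}_k$.

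\subsection{Separating the Sites}
\label{sec:separate}
Let $P_j\subset Z$ be the real plane spanned by $\re\mbf{u}_j^Z$ and $\im\mbf{u}_j^Z$.
Let $S_j=\Sym^2P_j$, which is spanned by $|\ell_j|^2$, $\re\ell_j^2$ and $\im\ell_j^2$ on $Z$.
By Lemma~\ref{lem:indep}, the sum $S=\bigoplus_jS_j$ is direct, and the associated projections $\Pi_j:S\to S_j$ have norm at most $\poly$.

\begin{lem}
\label{lem:S}
The space $S$, and hence $K=\frac13\dim S$, is recoverable.
\end{lem}
\begin{proof}
Let $\mbf{w}$ range over an orthonormal basis of $Z$.
Form the matrix whose columns are the real and imaginary parts of $\partial_{\mbf{w}}c_k|_Z$ for $k\leq m$.
Conjugating a $c_k$ only changes signs of columns, so we may suppose that $c_k=E_k^{(3)}$.
Then
\begin{equation}
\label{eq:deriv}
\partial_{\mbf{w}}E_k^{(3)}=\sum_jV_{kj}\left(2(\mbf{u}_j\cdot\mbf{w})\,\ell_j\bar\ell_j+(\bar{\mbf{u}}_j\cdot\mbf{w})\,\ell_j^2\right),
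\end{equation}
so the columns lie in $S$.
By (b), each $|\ell_j|^2$ and each $\ell_j^2$ is a complex combination of these derivatives with coefficients at most $\Gamma$.
Taking real and imaginary parts and using Lemma~\ref{lem:indep}, every unit vector of $S$ has a preimage of norm at most $\poly$.
The range is thus $S$, and the nonzero singular values are at least $1/\poly$.
\end{proof}

\begin{prop}
\label{prop:planes}
Except with probability $\delta$ over one random choice, the planes $P_j$ are recoverable up to their order.
\end{prop}
\begin{proof}
We compute two kernels and then diagonalize a matrix.

\emph{First kernel.}
Let $\pi$ exchange the middle two factors of $Z^{\otimes4}$, and consider the map $X\mapsto X-\pi X$ on $S\otimes S$.
It vanishes on $\mathcal{K}=\bigoplus_j\Sym^4P_j$.
We claim that
\begin{equation}
\label{eq:gap1}
\dist(X,\mathcal{K})\leq\poly\cdot\norm{X-\pi X}.
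\end{equation}
Let $\eta=\norm{X-\pi X}$, and write $X=\sum X_{jl}$ with $X_{jl}\in S_j\otimes S_l$.
For $|J|\in\{1,2\}$, write $\sum_{j,l\in J}X_{jl}=\mbf{A}_J^{\otimes4}\mbf{x}$.
All other terms of $X$ lie in $W_{J,4}$, which is invariant under $\pi$.
Condition (c) therefore gives $\norm{\mbf{x}-\pi\mbf{x}}\leq\Gamma\eta$.

Take $J=\{j,l\}$ with $j\neq l$.
The entries of $\mbf{x}$ whose four indices belong to the sites $(j,l,j,l)$ are zero.
Hence those belonging to $(j,j,l,l)$ are at most $\Gamma\eta$, and $\norm{X_{jl}}\leq\poly\cdot\eta$.
Now take $J=\{j\}$.
The tensor $X_{jj}$ is fixed by the transpositions $(12)$ and $(34)$, and $\pi=(23)$ moves it by at most $\poly\cdot\eta$.
These three generate all permutations, so $X_{jj}$ is within $\poly\cdot\eta$ of its symmetrization.
This proves Eq.~\ref{eq:gap1}, so $\mathcal{K}$ is the kernel and is recoverable.

\emph{Second kernel.}
For a linear map $A:S\to S$, let $\mathcal{L}(A)$ be the restriction of $A\otimes I-I\otimes A$ to $\mathcal{K}$.
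The linear map $\mathcal{L}$ vanishes on $\mathcal{A}=\operatorname{span}\{\Pi_1,\dots,\Pi_K\}$.
We claim that
\begin{equation}
\label{eq:gap2}
\dist(A,\mathcal{A})\leq\poly\cdot\norm{\mathcal{L}(A)}.
\end{equation}
Let $\eta=\norm{\mathcal{L}(A)}$.
For a unit vector $\mbf{y}\in P_j$ and $q=\mbf{y}\otimes\mbf{y}$, we have $q\otimes q\in\mathcal{K}$.
Thus $\norm{Aq\otimes q-q\otimes Aq}\leq\eta$, so $Aq$ is within $\eta$ of a multiple of $q$.

Apply this to an orthonormal basis $\mbf{y}_1,\mbf{y}_2$ of $P_j$ and to $(\mbf{y}_1\pm\mbf{y}_2)/\sqrt2$.
We obtain $q_1,\dots,q_4$ with $\norm{Aq_i-\beta_iq_i}\leq\eta$ and $q_1+q_2=q_3+q_4$.
Consequently
\[
\norm{(\beta_1-\beta_4)q_1+(\beta_2-\beta_4)q_2-(\beta_3-\beta_4)q_3}\leq4\eta.
\]
The tensors $q_1,q_2,q_3$ form a basis of $S_j$ whose Gram matrix is an absolute constant.
So all $\beta_i$ agree to within $O(\eta)$, and $A$ is within $O(\eta)$ of a scalar $\alpha_j$ on $S_j$.
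Then $A-\sum\alpha_j\Pi_j=\sum(A-\alpha_j)\Pi_j$ has norm at most $\poly\cdot\eta$.
This proves Eq.~\ref{eq:gap2}, so $\mathcal{A}$ is recoverable.

\emph{Diagonalization.}
Draw a matrix with independent standard Gaussian entries, and let $A=\sum\alpha_j\Pi_j$ be its projection onto $\mathcal{A}$ in the Frobenius inner product.
For $j\neq l$, the functional $\alpha_j-\alpha_l$ equals $1$ at $\Pi_j$.
It is therefore a Gaussian variable with standard deviation at least $1/\poly$.
Except with probability $\delta$, all the $\alpha_j$ are separated by a known $\gamma\geq1/\poly$.

The resolvent $(\zeta-A)^{-1}=\sum\Pi_j/(\zeta-\alpha_j)$ has norm at most $\poly$ outside the open discs of radius $\gamma/10$ about the $\alpha_j$.
If $\|\hat A-A\|\leq\eta\leq1/\poly$, the resolvent identity shows that $\hat A$ has three eigenvalues in each disc.
Integrating around the discs shows that its spectral projections are within $\poly\cdot\eta$ of the $\Pi_j$.
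Hence each $S_j$ is recoverable.
Finally, for any orthonormal basis $Q_1,Q_2,Q_3$ of $S_j$, viewed as symmetric matrices, $\frac23\sum Q_i^2$ is the orthogonal projector onto $P_j$.
\end{proof}

\subsection{Recovering the Couplings}
\label{sec:couplings}
\emph{The forms $\ell_j$ on $Z$.}
On $Z$, the cubic $c_1=E_1^{(3)}$ is a sum of one element from each complexified $\Sym^3P_j$.
By Lemma~\ref{lem:indep}, its summands $V_{1j}\ell_j^2\bar\ell_j$ are recoverable.
In orthonormal coordinates on $P_j$, the Hessian determinant of this binary cubic is
\[
-4V_{1j}^2\Delta_j^2\,\ell_j^2,
\]
where $\Delta_j$ is the determinant of the coefficients of $(\ell_j,\bar\ell_j)$.
Since $|\Delta_j|\geq1/\Gamma$, this is a quadratic form of rank one and norm at least $1/\poly$.
The range of its matrix is spanned by $\mbf{u}_j^Z$.
We choose a unit vector in that range, which fixes the remaining phase of site $j$.

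\emph{The matrices $\mbf{T}$ and $\mbf{V}$.}
For each pixel $k$, expand $c_k$ on $Z\cap Z_k$ in the monomials $\ell_j^2\bar\ell_j$ and $\ell_j\bar\ell_j^2$, using Lemma~\ref{lem:indep}.
If $\tilde{\mbf{t}}_k=\mbf{t}_k$, only the first kind occurs, with coefficients $V_{kj}$.
Otherwise only the second kind occurs, with coefficients $\bar V_{kj}$.
Since $|V_{kj}|\geq1/\Gamma$, we can tell which case holds.
This recovers $\mbf{T}$, $\mbf{V}$, and $E_k^{(3)}$ on $Z_k$.

\emph{The matrix $\mbf{U}$.}
For $k\in\{1,2\}$ and $\mbf{w}\in Z_k$, we now know the quadratic in Eq.~\ref{eq:deriv} on $Z$.
Its coefficient of $\ell_j\bar\ell_j$ gives $\mbf{u}_j\cdot\mbf{w}$.
By (a), every unit vector of $\R^N$ is the sum of a vector in $Z_1$ and a vector in $Z_2$, both of polynomially bounded norm.
So $\mbf{U}$ is recoverable, and with it $E_k^{(3)}$ on all of $\R^N$.

\emph{Multiple scattering.}
Eq.~\ref{eq:dark} with $i=2$ now gives $E_1^{(5)}$ on $Z$.
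The monomials in Eq.~\ref{eq:E5} are distinct and admissible, so Lemma~\ref{lem:indep} recovers all their coefficients.
Dividing by $V_{1j}$ gives every $\phi_{j2}$ and every $G_{jl}$ with $j\neq l$.
Thus all paths of light between the sites, of any length, are determined by the terms of degree at most six in the intensity.

\emph{Higher coefficients.}
Suppose that the $\phi_{ji'}$ with $i'<i$ are recoverable.
They determine the lower-order fields on $\R^N$ and the omitted terms of Eq.~\ref{eq:Ehigh}.
Eq.~\ref{eq:dark} and Lemma~\ref{lem:indep} then give the $\phi_{ji}$.
By induction, $\phi_{ji}$ is recoverable for every fixed $i$.

\subsection{Recovering the Material Laws}
\label{sec:laws}
It remains to separate the self-interaction $g=G_{jj}$ from the law $\chi=\chi_j$.
For a Kerr site this is immediate, because $\phi_{j2}=2g+\bar g$.
In general, let $\theta$ be the real vector of parameters of $(g,\chi)$, with leading coefficient $a_1=1$, and let $\phi_i(\theta)$ be the coefficients in Eq.~\ref{eq:dressed}.
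In the next lemma the saturation coefficient may be any real number.

\begin{lem}
\label{lem:law}
For either family in Eq.~\ref{eq:laws} there are constants $i_0$ and $C$ such that, whenever $\norm{\theta},\|\tilde\theta\|\leq R$,
\[
\|\theta-\tilde\theta\|\leq R^C\max_{i\leq i_0}|\phi_i(\theta)-\phi_i(\tilde\theta)|^{1/C}.
\]
\end{lem}
\begin{proof}
We first show that $\theta=\tilde\theta$ if all the $\phi_i$ agree.
In that case the two sites have the same polarization $p$ for each small $w$.
With $\kappa=\tilde g-g$, their fields satisfy $\tilde z=z+\kappa p=(1+\kappa\chi(s))z$, where $s=|z|^2$.
Equating the polarizations gives
\begin{equation}
\label{eq:identity}
\chi(s)=(1+\kappa\chi(s))\,\tilde\chi\big(s(1+\kappa\chi(s))(1+\bar\kappa\bar\chi(s))\big)
\end{equation}
for small $s>0$, and hence as an identity of rational functions.
If $\kappa=0$, then $\chi=\tilde\chi$ and we are done.
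Suppose $\kappa\neq0$.

For polynomial laws, $1+\kappa\chi$ has a complex root.
At that root the right side of Eq.~\ref{eq:identity} is zero and the left side is $-1/\kappa$, a contradiction.

For saturable laws, write $\chi=s/L$ with $L=1+as$, write $\tilde\chi=s/(1+\tilde as)$, and put $Q=L+\kappa s$.
Eq.~\ref{eq:identity} becomes
\[
L^2=Q\bar Q\,(Q-\tilde as).
\]
So $Q$ divides $L^2$, while $Q\neq L$ and $Q(0)=L(0)=1$.
This forces $Q=1$ and $a=-\kappa\neq0$.
The left side then has degree two and the right side degree at most one, again a contradiction.

The real and imaginary parts of the $\phi_i(\theta)-\phi_i(\tilde\theta)$ are polynomials whose common real zero set is thus the diagonal.
By Hilbert's basis theorem, those with $i\leq i_0$ already have this zero set, for some $i_0$.
Apply Lemma~\ref{lem:loj} to the sum of their squares.
\end{proof}

The vector $\theta$ has bounded dimension and polynomially bounded norm, and the $\phi_i$ are fixed polynomials.
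For each site, search a grid of spacing $(\eta/R)^{O(1)}$ for the best match to the estimates of $\phi_{j1},\dots,\phi_{ji_0}$, keeping $a_{j2}\geq0$ in the saturable case.
The search takes polynomial time, and by Lemma~\ref{lem:law} its result is within $\eta$ of $\theta$.
All parameters are now recoverable.
Lemma~\ref{lem:taylor}, with $D=\max\{6,2i_0+2\}$, completes the proof of Theorem~\ref{thm:recon}.

\subsection{Prediction at Full Power}
\label{sec:predict}
We now prove Theorem~\ref{thm:main}.
By Proposition~\ref{prop:generic} and Theorem~\ref{thm:recon}, we have a model within $\eta$ of an equivalent token, for any inverse polynomial $\eta$ we wish.
Passing to that token preserves all responses and changes $\Lambda$ only polynomially, so we treat it as the true one.
Hats denote quantities computed from the model, and $L$ denotes a sufficiently large polynomial in $R$ and $\Lambda$.

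\emph{Regular challenges.}
On the ball of radius $\Lambda+1$, the map $\Psi$ and the output $\mbf{f}$ have polynomially bounded first and second derivatives.
They are within $L\eta$ of $\hat\Psi$ and $\hat{\mbf{f}}$ in the $C^1$ norm.
Along the branch, $\norm{d\mbf{z}/d\rho}\leq L$.
Suppose $\norm{\mbf{y}-\mbf{z}(\rho)}\leq r$ with $r,\eta\leq1/L$.
Taylor's theorem and the bound on $(D\Psi)^{-1}$ show that the Newton step
\[
\mbf{y}^+=\mbf{y}-D\hat\Psi(\mbf{y})^{-1}\big(\hat\Psi(\mbf{y})-\rho\hat{\mbf{U}}\mbf{b}\big)
\]
satisfies $\norm{\mbf{y}^+-\mbf{z}(\rho)}\leq L(r^2+\eta)$.

Take $r=\min\{1,\ve\}/(4L)$ and $\eta\leq r^2$, so that this error is at most $r/2$.
Starting from $\mbf{y}=0$ and $\rho=0$, alternate Newton steps with increases of $\rho$ by at most $r/(2L)$.
The error never exceeds $r$.
After polynomially many steps we reach $\rho=1$, and the predicted response is within $L(r+\eta)\leq\ve$ of the true one.

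\emph{Reproducible challenges.}
Eliminate $\mbf{z}$ to write Eq.~\ref{eq:dyn} as $\dot{\boldsymbol\nu}=\Phi(\boldsymbol\nu)+\boldsymbol\xi$.
Let $\Omega$ be the set on which $\norm{\boldsymbol\nu}$ and $\norm{(\mbf{I}-\mbf{G}\diag\boldsymbol\nu)^{-1}}$ are at most $\Lambda$.
On a ball of radius $1/L$ about any point of $\Omega$, the inverse has norm at most $2\Lambda$.
On such a ball, $\Phi$ is bounded by $L$ and is $L$-Lipschitz, and $\hat\Phi,\hat{\mbf{f}}$ are within $L\eta$ of $\Phi,\mbf{f}$.

Run Euler's method for $\hat\Phi$ with step $h$, where $h$ and $\eta$ are inverse polynomial and satisfy
\[
L\eta+2L^2h\leq\min\{1/\Lambda,\ve\}.
\]
We claim that the resulting polygon is an exact trajectory of the true device under a disturbance of size at most $1/\Lambda$.
Suppose this holds up to some vertex $\boldsymbol\nu_i$.
Extending the disturbance by zero and using reproducibility shows that $\boldsymbol\nu_i\in\Omega$.
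The next segment has length at most $2Lh\leq1/L$, and along it
\[
\|\hat\Phi(\boldsymbol\nu_i)-\Phi(\boldsymbol\nu(t))\|\leq L\eta+2L^2h\leq1/\Lambda.
\]
The claim follows by induction.
By reproducibility, the true output at the last vertex is within $\ve$ of the response.
Using $\hat{\mbf{f}}$ adds at most $L\eta\leq\ve$.
After dividing $\delta$ among the failure events, this completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\subsection{Results}
We showed that a generic token with up to $cN\min\{M,N\}$ nonlinear sites can be reconstructed in polynomial time from noisy intensity images taken in dim light.
The reconstruction predicts all regular or reproducible responses at once, so the guarantee holds under any distribution of test challenges supported on them.
When all challenges are regular, it gives the uniform error bound used as the PAC criterion in \cite{AGD}.
The result also applies to a non-integrated PUF, by treating each of its polynomially many laser positions as a separate token.

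Increasing the laser power or the susceptibilities by a polynomial factor increases $B$, and hence the cost of reconstruction, only polynomially.
Making the dynamics chaotic does not hinder the reconstruction either.
It can prevent prediction, but only on challenges that are not reproducible.
The exponents in our bounds are large and have not been optimized, so the result is an obstruction to asymptotic security and not yet a practical attack.

\subsection{Future Work}
\label{sec:future}
The hypotheses of Theorem~\ref{thm:main} indicate where a secure design might still be found.
The attack needs dim challenges, and it says nothing about a device restricted to bright masks at a fixed power.
It needs nondegenerate couplings, which an engineered token might avoid.
It also needs Eq.~\ref{eq:K}.
For $K\gg N^2$ the quadratic forms of the sites are linearly dependent, and our method of separating them fails.
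A deliberately coarse mask would put a token in that regime.

Our theorems concern the scalar, single-frequency model in Eq.~\ref{eq:model}, and the Gaussian perturbation is a model of disorder that we have not derived from the wave equation.
Continuous nonlinear media, laws with unboundedly many parameters, non-centrosymmetric materials, and the pulsed cavities of \cite{Bosworth,Kilic} are not covered.
It would be valuable to know whether dim light also determines these devices in polynomial time.

\end{document}
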